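# Learning (without Switching) in Large Worlds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gilboa, Samuelson and Schmeidler show that, with finitely many possible outputs, there is a class of learning rules under which agents' beliefs about the next output become approximately correct, and hence approximately common. This happens at every computable state, and with high probability under every exchangeable measure. Their rules use Kolmogorov complexity to choose between deterministic and random explanations. We give a short proof in which no such choice is made. An agent guesses the next output from the first computable state on her list that fits the data. Her belief is the smoothed frequency of outputs in the past periods in which she made the same guess. The proof needs no tail bounds or likelihood comparisons. It gives convergence in the ordinary sense, at every computable state and almost surely under every exchangeable measure.

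**Contents.** 1 Introduction · 2 The Model · 3 The Dynamics of Beliefs · 4 Discussion

## 1 Introduction

### 1.1 Motivation

When does shared experience lead people who start with different theories to agree? The main theorem of Gilboa, Samuelson and Schmeidler [7, Proposition 5], hereafter GSS, identifies two such environments. Agents observe a sequence of outputs from a finite set. For any $\varepsilon,\zeta>0$, there is a class of learning rules whose users come to agree with the truth and with one another, up to an accuracy $\zeta$. They do so whenever the sequence is computable, and with probability at least $1-\varepsilon$ whenever it is drawn from an exchangeable measure.

Either environment is easy to handle alone. In the first, an agent can work through a list of theories, and in the second she can count frequencies. The difficulty is that she does not know which one she faces. GSS have her find out, by comparing the Kolmogorov complexity of the data with its empirical entropy. Their proof must show that this diagnosis eventually works, that the resulting likelihood targets can be met, and that good likelihoods imply good beliefs.

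### 1.2 Learning without Switching

We let the agent use both methods in every period. Her list of theories produces a guess, and the guess serves only to select the past periods over which she counts frequencies. She thus keeps one bin of observations for each possible guess.

If the state is computable, her guesses are eventually right, so the bin for guess $a$ fills with copies of $a$. If the outputs are independent draws from $q$, her guesses are uninformative, so every bin fills with independent draws from $q$. Either way, the frequencies in the current bin approach the correct forecast.

Section 3.2 turns these two observations into a proof. It yields a single class of rules that works for all $\varepsilon$ and $\zeta$ at once. The remaining sections are supplements. Section 3.3 allows agents to choose from arbitrary rankings of credence functions and eventually keep one, as they do in GSS's construction. Section 3.4 treats GSS's extension to signals and categories, under a formalization stated there.

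### 1.3 Literature

The shortest earlier route to the theorem that we know is sketched by GSS themselves [7, Section 5.3.6]. At each date $2^j$, the agent adopts her first unrefuted computable state. If it is refuted, she uses empirical frequencies until the next such date. To complete the argument, one must bound how long a theory survives on nondegenerate random data, deduce that the share of periods spent on theories vanishes almost surely, and treat degenerate distributions separately. Our rule has no schedule and only one mode, so none of these steps arises. It also converges along all periods, which a rule that keeps returning to deterministic forecasts cannot do on nondegenerate random data.

Other routes rest on more substantial theorems. GSS [7, footnote 39] derive a version of the result from the calibration theorem of Sandroni, Smorodinsky and Vohra [12], using countably many checking rules and randomized forecasts. One can also mix Laplace's measure with a prior on the computable states, and apply Ryabko and Hutter's [11] theorem that polynomial domination of a measure implies almost sure prediction on average. Its proof is a martingale analysis of truncated log likelihood ratios. Noguchi [10] characterizes the sets of measures with which a prior can weakly merge, in terms of countable families of conditioning rules. We make no novelty claim for the existence of a forecaster that handles both environments.

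Our ingredients are also known. Following the first unrefuted theory is Gold's [8] identification by enumeration (see also Gilboa and Samuelson [6]). Counting frequencies within classes of histories is the basis of Fudenberg and Levine's [5] conditional fictitious play. Replacing a forecast by the average outcome in the periods when it was previously made is Foster and Hart's [4, Theorem 3] "calibeating" procedure. The fact that a nonanticipating selection from an iid sequence is again iid is due to Doob [2], and GSS use it too. We prove what we need of it with the stack-of-rewards device from the bandit literature (Lattimore and Szepesvári [9]). Our contribution is the observation that Foster and Hart's procedure, applied to Gold's learner, proves both halves of the GSS theorem directly.

## 2 The Model

### 2.1 Structure

Outputs lie in a finite set $Y$. As in GSS's Proposition 5, there are no signals; we add them in Section 3.4. A state is a sequence $\omega=(y_0,y_1,\dots)\in\Omega=Y^\infty$, and the period-$t$ history is $h_t=(y_0,\dots,y_{t-1})$. A state is *computable* if some Turing machine returns $y_t$ on input $t$, for every $t$. There are countably many computable states.

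A *credence function* $\phi$ is a probability measure over conjectures, which are sets of states. After $h_t$, it induces a capacity $\tilde\phi_{h_t}$ on $Y$. The value $\tilde\phi_{h_t}(Y')$ is the weight of the unrefuted conjectures that imply $y_t\in Y'$, divided by the weight of all unrefuted conjectures. If $\phi$ is concentrated on singletons, it is an ordinary prior and $\tilde\phi_{h_t}$ is the conditional distribution of $y_t$.

Agents choose from a countable set $\Phi$ that includes all computable credence functions. In particular, for each rational full-support $p\in\Delta Y$, it includes the prior $\phi^p$ under which outputs are independent draws from $p$. This prior induces the belief $p$ after every history.

A *learning rule* assigns an element of $\Phi$ to each history. The agent's period-$t$ *belief* is the capacity that the assigned element induces at $h_t$. There are finitely many agents.

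### 2.2 Convergence

For capacities $b,b'$ on $Y$, let $\|b-b'\|=\max_{Y'\subseteq Y}|b(Y')-b'(Y')|$. For sequences of beliefs $(b_t)$ and $(b'_t)$, let

$$Z(z)=\max_{Y'\subseteq Y}\ \limsup_{t\to\infty}\ \frac1t\,\#\{s<t:\ |b_s(Y')-b'_s(Y')|>z\}.$$

The sequences *$\zeta$-converge* if $z<1-2^{-\zeta/Z(z)}$ for all $z\in(0,1)$, where $2^{-\zeta/0}=0$. (Capacities never differ by more than 1, so larger values of $z$ are irrelevant.) A sufficient condition is

$$\limsup_{t\to\infty}\|b_t-b'_t\|<1-2^{-\zeta}.\tag{1}$$

Indeed, if $z\ge 1-2^{-\zeta}$, then (1) gives $Z(z)=0$. For smaller $z$, the required inequality follows from $Z(z)\le1$.

### 2.3 Preliminaries

Let $\delta_a$ denote the point mass at $a$, and let $\lambda^q$ be the law of independent draws from $q\in\Delta Y$. We use three textbook results (see Durrett [3]).

- *The strong law of large numbers.* The empirical distribution of independent draws from $q$ converges to $q$ almost surely. Write $Q(\omega)$ for the limiting empirical distribution of $\omega$, when it exists.
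- *De Finetti's [1] theorem.* Every exchangeable measure on $\Omega$ has the form $\lambda=\int\lambda^q\,\mu(dq)$ for a probability measure $\mu$ on $\Delta Y$.
- *Lévy's theorem.* For bounded measurable $W$ on $\Omega$, we have $E_\lambda[W\mid h_t]\to W$ almost surely.

Convergence "with $\lambda$" could refer either to the realized parameter $Q$ or to the conditional distributions $\lambda(y_t\in\cdot\mid h_t)$. The two readings agree, because

$$\lambda(y_t=y\mid h_t)=E_\lambda[Q(y)\mid h_t]\longrightarrow Q(y)\qquad\lambda\text{-almost surely}.\tag{2}$$

This is our only use of Lévy's theorem. Convergence with the Dirac measure $\delta_\omega$ refers to the beliefs $\delta_{y_t}$.

## 3 The Dynamics of Beliefs

### 3.1 Binning Rules

An agent is described by a list $\omega^1,\omega^2,\dots$ of all the computable states, in any order, and by positive rational prior counts $(\alpha(y))_{y\in Y}$. Different agents may have different lists and counts. In period $t$, the agent proceeds as follows.

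1. She finds the first state on her list that agrees with $h_t$. There is one, since $h_t$ followed by a constant sequence is computable. Her *guess* $g_t$ is that state's period-$t$ output.
2. She counts $n_t(y)=\#\{s<t:\ g_s=g_t,\ y_s=y\}$ and selects the credence function $\phi^{p_t}\in\Phi$, where

$$p_t(y)=\frac{n_t(y)+\alpha(y)}{\sum_{y'\in Y}\big(n_t(y')+\alpha(y')\big)}.\tag{3}$$

Her belief is therefore $p_t$. We call this a *binning rule*. *Bin $a$* is the sequence of outputs in the periods whose guess is $a$, so $p_t$ is the smoothed empirical distribution of the current contents of bin $g_t$.

### 3.2 A Learning Result

**Proposition 1** *Every binning rule has the following properties.*

*[1.1] If $\omega$ is computable, then $\|p_t-\delta_{y_t}\|\to0$.*

*[1.2] If $\lambda$ is exchangeable, then $p_t\to Q$, $\lambda$-almost surely.*

**Proof.** There are finitely many bins, so from some period on the agent consults only bins that grow without bound. In such a bin the prior counts in (3) become negligible. It thus suffices to find the limiting frequencies in each infinite bin.

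[1.1] The state $\omega$ is on the list and is never refuted. Each wrong guess therefore permanently removes one of the finitely many states listed before it, so $g_t=y_t$ for all large $t$. Consequently, all but finitely many entries of bin $a$ equal $a$. If the bin is infinite, its frequencies converge to $\delta_a$. Hence $\|p_t-\delta_{g_t}\|\to0$, which gives the claim.

[1.2] By de Finetti's theorem, it suffices to show that $p_t\to q$ almost surely under each $\lambda^q$. For each $a\in Y$, prepare an infinite deck of cards, with all cards in all decks drawn independently from $q$. Generate a state by letting $y_t$ be the next unused card of deck $g_t$.

A given history $(y_0,\dots,y_{t-1})$ determines the guesses made along it. It is therefore dealt exactly when $t$ specified, distinct cards show the values $y_0,\dots,y_{t-1}$. This has probability $\prod_{s<t}q(y_s)$, so the dealt state has law $\lambda^q$.

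In this construction, bin $a$ is deck $a$ read from the top. By the strong law, the frequencies in each of the finitely many decks converge to $q$ almost surely. Hence $p_t\to q$. ■

**Corollary 1 (GSS, Proposition 5)** *Let $\varepsilon>0$ and $\zeta>0$, and let each agent use a binning rule. At every computable state $\omega$, the agents' beliefs $\zeta$-converge with $\delta_\omega$ and with one another. For every exchangeable $\lambda$, they $\zeta$-converge with $\lambda$ and with one another on a set of states of $\lambda$-probability one, and hence of probability at least $1-\varepsilon$.*

**Proof.** Apply Proposition 1 to each agent, intersecting finitely many probability-one events in the exchangeable case. By (2) and the triangle inequality, all the relevant distances tend to zero, so (1) holds. ■

**Remark 1 (Why the Two Cases Do Not Interfere)** Part [1.1] uses only that the guesses are eventually right. Part [1.2] uses only that each guess is a function of the past. Nothing needs to be known about how long wrong theories survive on random data, or about whether a state is both computable and random. Computability matters only because it gives a countable set of states that extends every history. Any other such set would serve. ■

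### 3.3 Choosing among Credence Functions

Corollary 1 completes the proof of the theorem. The agents in GSS's construction have two further features that the theorem does not assert. They choose according to personal rankings of all of $\Phi$, including its non-Bayesian members, and they eventually keep a single credence function. Both features are easy to recover.

Give the agent an enumeration of $\Phi$. Any complete and transitive order with finite upper contour sets, as in GSS, provides one after ties are broken. Give her also a binning rule $(p_t)$ and a tolerance $\eta\in(0,1)$. Call $\phi$ *acceptable* at $h_t$ if, for every $s\le t$, the capacity $\tilde\phi_{h_s}$ is defined and

$$\|\tilde\phi_{h_s}-p_s\|\le\eta.$$

The *ranked rule* selects the first acceptable credence function. One always exists: take independent draws from $p_0,\dots,p_t$, followed by uniform draws.

**Proposition 2** *At every computable state, and almost surely under every exchangeable measure, a ranked rule eventually selects the same credence function in every period. Its beliefs $b_t$ satisfy $\limsup_t\|b_t-\delta_{y_t}\|\le\eta$ in the first case and $\limsup_t\|b_t-Q\|\le\eta$ in the second. For given $\zeta>0$, the conclusions of Corollary 1 therefore also hold for the class of ranked rules with $2\eta<1-2^{-\zeta}$.*

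**Proof.** The bounds follow from Proposition 1 and $\|b_t-p_t\|\le\eta$. The last assertion then follows from (1) and (2).

It remains to show that the choice settles. Fix a state that is computable or at which $p_t\to Q$. There is a computable sequence $(r_t)$ of rational full-support distributions with $\|r_t-p_t\|\le\eta$ for all large $t$. In the first case, mix $\delta_{y_t}$ with the uniform distribution, giving the latter a positive rational weight below $\eta$. In the second, take a constant sequence at distance less than $\eta$ from $Q$.

Replace the finitely many exceptional terms $r_t$ by $p_t$. The sequence remains computable, so independent draws from it define a member of $\Phi$ that is acceptable forever. Each of the finitely many members ranked ahead of it is either acceptable forever or eventually rejected for good. The choice is thus eventually constant. ■

### 3.4 Generalization

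GSS's Proposition 6 allows signals and sorts histories into categories. Let a signal $x_t$ from a finite set be observed before $y_t$, so that $h_t=(x_0,y_0,\dots,x_{t-1},y_{t-1},x_t)$. Let $\chi$ map histories to a countable set of categories. Call $t$ a *$k$-period* if $\chi(h_t)=k$.

GSS define the hypotheses of this extension verbally, and we formalize them as follows. A *theory* is a partial computable function from histories to $Y$. A state is *$k$-computable* if some theory maps $h_t$ to $y_t$ in each of its $k$-periods. A measure is *$k$-exchangeable* if it is a mixture $\int P_q\,\mu(dq)$ of measures satisfying

$$P_q(y_t=y\mid h_t)=q(y)$$

at every history in category $k$ that has positive $P_q$-probability. Signals, and outputs in other categories, are unrestricted.

The agent now lists the theories. Her guess $g_t$ comes from the first theory that is defined at $h_t$ and was correct in all earlier periods of the same category. A finite table is always such a theory. She uses (3), counting only the earlier periods with the same category and the same guess. We extend $\phi^{p_t}$ to signals by making them independent and uniform.

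**Proposition 3** *Let each agent use such a rule, and fix a category $k$. Take limits along the $k$-periods, at states that have infinitely many of them.*

*[3.1] At every $k$-computable state, $\|p_t-\delta_{y_t}\|\to0$ for each agent.*

*[3.2] Under every $k$-exchangeable measure, the agents' beliefs almost surely converge to a common limit, which under $P_q$ is $q$.*

*In both cases, the agents' beliefs $\zeta$-converge with one another along every infinite sequence of $k$-periods, for every $\zeta>0$.*

**Proof.** Category $k$ has $|Y|$ bins, so it again suffices to find the limiting frequencies in its infinite bins.

[3.1] A correct theory is eligible in every $k$-period. Each wrong guess in a $k$-period disqualifies, for that category, one of the finitely many theories ahead of it. The rest is as in [1.1].

[3.2] Fix an agent and $P_q$. Deal the outputs of $k$-periods from decks, as in [1.2]. Draw all signals and other outputs from their conditional distributions under $P_q$, using randomness independent of the decks. The probability of each finite history is then the same product of conditional probabilities as under $P_q$, so the dealt state has law $P_q$. The bins of category $k$ are the decks read from the top, and the strong law gives $p_t\to q$. Intersect these probability-one events over agents and integrate over $q$.

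Ordinary convergence passes to subsequences, so (1) gives the final assertion. ■

**Remark 2 (Another Reading)** One could instead require that the infinite sequence of category-$k$ outputs, taken by itself, be computable or exchangeable. In that case, run the rule of Section 3.1 separately on each category's outputs, and Proposition 1 applies as it stands. ■

## 4 Discussion

The GSS theorem asserts that a suitable class of learning rules exists, and we have proved it by exhibiting a different class. We make no claim about their particular complexity-and-likelihood rule, which has its own interest as a description of how people reason. Like theirs, our rules are not required to be computable, although each credence function that a binning rule selects is.

The proof shows that agreement in these two environments does not require anyone to judge whether the world is deterministic or random. An agent need only record what happened on the earlier occasions when her theories told her what they are telling her now. That record leads her to trust them when they are right, and to disregard them when the outputs are independent draws.
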